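\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\DF}{\mathcal D(F)}
\newcommand{\MSPE}[1]{\operatorname{MSPE}_n^{\mathrm{#1}}}
\newcommand{\MSPER}{\operatorname{MSPE}_n^{\rho}}
\newcommand{\Yh}[1]{\widehat Y_n^{\mathrm{#1}}}
\newcommand{\YR}{\widehat Y_n^{\rho}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{Kriging Transformed Gaussian Fields:\\
A Short Proof of Fixed-Domain Optimality}
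\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kriging is generally less accurate than the conditional mean when a random
field is not Gaussian. Bevilacqua and Araya proved that the relative loss
vanishes under fixed-domain sampling if the field is a sufficiently regular
function of finitely many independent Gaussian fields. We give a short,
self-contained proof of their theorem, with the same hypotheses and
conclusions. The longest part of the original argument is a chain of four
lemmas on convolution powers of the latent spectral density. We replace it
by one truncation and one application of the exponential Chebyshev
inequality, which give the high-frequency constant and the bound uniform in
Hermite degree at the same time. With one further estimate, the same argument
removes the assumption that the spectral density is radially nonincreasing,
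and requires no extra regularity of the transformation.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Kriging predicts a random field from its mean and covariance alone. Outside
the Gaussian case it ignores part of the joint law, so one would like to know
how much accuracy is given up. We consider this question for fields
\begin{equation}\label{eq:model}
 Y(s)=F\{Z_1(s),\ldots,Z_q(s)\},
\end{equation}
built from independent latent Gaussian fields with a common correlation
$\rho$ and spectral density $f$.

\citet[Theorem~1]{BA} compared the mean squared prediction errors (MSPEs) of
four predictors of $Y$ at an unobserved site. Two are conditional means,
given the latent or the observed data. Two are kriging predictors, with
weights computed from the covariance of $Y$ or from $\rho$. They showed that
the four MSPEs are asymptotically equivalent as the sites fill a compact
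domain, provided $f$ is radially nonincreasing with a polynomial tail and $F$
satisfies a matching Hermite condition. An earlier comparison, for one
Mat\'ern latent field, is due to \citet{HY}.

The proof of Bevilacqua and Araya is the only one of their theorem known to
us. Its main difficulty lies in the spectral density of $Y$, which is a
mixture $\sum_\ell a_\ell f^{*\ell}$ of convolution powers. They obtain the
tail of each power by induction, from a two-factor asymptotic formula and a
preliminary polynomial bound (their Lemmas~3 and~6). A separate argument
gives the uniformity in $\ell$ needed to sum the series (their Lemmas~4
and~5). It starts from a tail inequality for sums of nonnegative variables,
proved differently in each of three smoothness regimes. It then passes to
vector sums by random signs, conditional concentration, and integration over
the random variance.

Here a single inequality does both jobs. To estimate $f^{*\ell}(\lambda)$, we
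cut $f$ off at a fixed fraction of $\|\lambda\|$ and call the result $g$.
Then
\[
 f^{*\ell}\le \ell\,(f-g)*f^{*(\ell-1)}+g^{*\ell}.
\]
At $\lambda$, the first term is asymptotic to $\ell f(\lambda)$ by bounded
convergence, and the second is negligible by the exponential Chebyshev
inequality. Both estimates already have the required dependence on $\ell$.
No lower spectral estimate is needed, since no predictor can beat the latent
conditional mean.

The truncation is the classical device of \citet{FN}. \citet{CD} and
\citet{Berger} use it for local large deviations of random walks, and related
one-dimensional results on randomly stopped sums are given by \citet{DFK} and
\citet{Bloznelis}. Our contribution is to apply it to this prediction
problem. From \citet{BA} we keep the plan of squeezing the MSPEs between the
smallest and the largest, the formula for the smallest, the use of radial
monotonicity to turn a tail bound into a density bound, and the cutoff
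argument for the kriging residual. The last belongs to the spectral approach
of \citet{Stein}. All of these are proved below, and only textbook facts are
assumed.

Section~\ref{sec:setup} fixes the notation and records the exact MSPE
formulas. Section~\ref{sec:main} states the two estimates, the theorem, and
its extension to spectral densities that are not radially monotone.
Section~\ref{sec:discussion} comments on the role of the hypotheses. The
appendices contain the proofs.

\section{Model and finite-sample identities}\label{sec:setup}

This section defines the four predictors and expresses the two extreme MSPEs
through the latent kriging problem.

Fix a compact set $D\subset\R^d$ and a target $s_\star\in D$. In
\eqref{eq:model}, the fields $Z_1,\ldots,Z_q$ are independent, real, centered,
stationary and Gaussian, with unit variance and correlation
\[
 \rho(h)=\int_{\R^d}e^{\mathrm i\lambda\T h}f(\lambda)\dd\lambda .
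\]
The density $f$ is even, bounded and strictly positive. The Borel function
$F$ satisfies
\begin{equation}\label{eq:L2}
 0<\Var\{F(\bG)\}<\infty,\qquad \bG\sim N_q(0,I_q),
\end{equation}
and the mean $m_Y=\E F(\bG)$ is known.

Let $a_\ell\ge0$ be the squared Gaussian $L^2$ norm of the component of total
degree $\ell$ in the Hermite expansion of $F$. Mehler's formula
\citep[see][]{Janson} states that, for jointly Gaussian $N_q(0,I_q)$ vectors
$\bG,\bG'$ with cross-covariance $uI_q$,
\begin{equation}\label{eq:mehler}
 K_F(u):=\Cov\{F(\bG),F(\bG')\}=\sum_{\ell\ge1}a_\ell u^\ell,
 \qquad -1\le u\le1 .
\end{equation}
Put $\DF=K_F'(1^-)=\sum_{\ell\ge1}\ell a_\ell$. By \eqref{eq:mehler}, $Y$ has
covariance $\sum_\ell a_\ell\rho^\ell$, and hence spectral density
\begin{equation}\label{eq:fY}
 f_Y=\sum_{\ell\ge1}a_\ell f^{*\ell},
 \qquad 0<f_Y\le K_F(1)\|f\|_\infty .
\end{equation}

The field $Y$ is observed at distinct sites
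$s_1,\ldots,s_n\in D\setminus\{s_\star\}$. The exponentials
$e_s(\lambda)=e^{\mathrm i\lambda\T s}$ are linearly independent and
$f,f_Y>0$, so the latent and observed covariance matrices at distinct sites
are positive definite. Define the latent kriging weights $\omega_{n,i}$ and
variance $v_n>0$ by
\[
 Z_1(s_\star)\mid Z_1(s_1),\ldots,Z_1(s_n)
 \sim N\Bigl(\sum_{i=1}^n\omega_{n,i}Z_1(s_i),\,v_n\Bigr),
\]
and let $r_n=e_{s_\star}-\sum_{i=1}^n\omega_{n,i}e_{s_i}$ be the spectral form
of the kriging residual.

Write $\mathcal G_n=\sigma\{Y(s_i):i\le n\}$ and
$\mathcal H_n=\sigma\{Z_j(s_i):i\le n,\ j\le q\}$. The oracle, the optimal
nonlinear predictor, and latent-correlation kriging are
\begin{gather*}
 \Yh{O}=\E\{Y(s_\star)\mid\mathcal H_n\},\qquad
 \Yh{NL}=\E\{Y(s_\star)\mid\mathcal G_n\},\\
 \YR=m_Y+\sum_{i=1}^n\omega_{n,i}\{Y(s_i)-m_Y\}.
\end{gather*}
True-covariance kriging, $\Yh{L}$, is the best affine predictor based on
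$Y(s_1),\ldots,Y(s_n)$. For each superscript $A$, put
$\operatorname{MSPE}_n^A=\E[\{Y(s_\star)-\widehat Y_n^A\}^2]$.

The predictors $\Yh{O},\Yh{NL},\Yh{L}$ are orthogonal projections of
$Y(s_\star)$ onto three decreasing subspaces, the last of which contains
$\YR$. Therefore
\begin{gather}
 \MSPE{O}\le\MSPE{NL}\le\MSPE{L}\le\MSPER,\label{eq:order}\\
 \E[(\Yh{NL}-\Yh{O})^2]=\MSPE{NL}-\MSPE{O}.\label{eq:pythagoras}
\end{gather}

\begin{proposition}\label{prop:exact}
For every $n$,
\begin{gather}
 \MSPE{O}=\sum_{\ell\ge1}a_\ell\{1-(1-v_n)^\ell\},\label{eq:oracle}\\
 v_n=\int_{\R^d}|r_n|^2f\dd\lambda,\qquad
 \MSPER=\int_{\R^d}|r_n|^2f_Y\dd\lambda.\label{eq:spectral}
\end{gather}
\end{proposition}

Formula \eqref{eq:oracle} is the oracle identity of
\citet[Proposition~2]{BA}. Appendix~\ref{app:exact} proves all three
identities.

\section{Asymptotic optimality of kriging}\label{sec:main}

We now let $n\to\infty$ and compare the two integrals in \eqref{eq:spectral},
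separately at high and at low frequencies. The hypotheses are those of
\citet{BA}.

\begin{assumption}\label{ass:spectra}
The density $f$ is even, continuous and positive, and there are $c,\nu>0$ such
that $\|\lambda\|^{d+2\nu}f(\lambda)\to c$ as $\|\lambda\|\to\infty$.
\end{assumption}

Set $p=d+2\nu$. Under this assumption there are constants $b,B>0$ with
\begin{equation}\label{eq:envelope}
 b(1+\|\lambda\|)^{-p}\le f(\lambda)\le B(1+\|\lambda\|)^{-p},
 \qquad\lambda\in\R^d.
\end{equation}

\begin{assumption}\label{ass:design}
The $n$th design consists of the first $n$ terms of a fixed sequence of
distinct points of $D\setminus\{s_\star\}$ that is dense in $D$.
\end{assumption}

Since $v_n\le\min_{i\le n}2\{1-\rho(s_\star-s_i)\}$ and $\rho$ is continuous,
this gives $v_n\to0$.

\begin{assumption}\label{ass:Hermite}
The series $\sum_{\ell\ge1}a_\ell w_\nu(\ell)$ converges, where
\[
 w_\nu(\ell)=\ell^{\max(\nu,1)}\quad(\nu\ne1),
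 \qquad w_1(\ell)=\ell(1+\log\ell).
\]
\end{assumption}

Together with \eqref{eq:L2}, this gives $0<\DF<\infty$. The last hypothesis
is radial monotonicity:
\begin{equation}\label{eq:radial}
 f(\lambda)\ge f(\lambda')\quad\text{whenever }\|\lambda\|\le\|\lambda'\|.
\end{equation}

The first estimate concerns high frequencies and does not involve the design.

\begin{proposition}\label{prop:high}
Under Assumptions~\ref{ass:spectra} and~\ref{ass:Hermite} and condition
\eqref{eq:radial},
\[
 \limsup_{\|\lambda\|\to\infty}\frac{f_Y(\lambda)}{f(\lambda)}\le\DF .
\]
\end{proposition}

To see where $\DF$ comes from, regard $f^{*\ell}$ as the density of a sum of
$\ell$ independent steps. The sum reaches a distant point mainly through one
long step, and there are $\ell$ choices for that step.
Appendix~\ref{app:high} gives the proof.

The second estimate concerns low frequencies and does not involve $F$. It is
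a form of Lemma~7 of \citet{BA} and is proved in Appendix~\ref{app:low}.

\begin{proposition}\label{prop:low}
Under Assumptions~\ref{ass:spectra} and~\ref{ass:design}, for every
$R<\infty$,
\[
 \int_{\|\lambda\|\le R}|r_n(\lambda)|^2\dd\lambda=o(v_n).
\]
\end{proposition}

These two estimates yield the main result.

\begin{theorem}[Bevilacqua and Araya]\label{thm:main}
Let $d,q\ge1$ and $\nu>0$. Assume \eqref{eq:L2},
Assumptions~\ref{ass:spectra}--\ref{ass:Hermite} and \eqref{eq:radial}. Then
the four MSPEs are positive for every $n$, and
\begin{equation}\label{eq:main}
 \MSPE{O}\sim\MSPE{NL}\sim\MSPE{L}\sim\MSPER\sim\DF v_n .
\end{equation}
In particular,
\begin{equation}\label{eq:ratios}
 \frac{\MSPE{L}}{\MSPE{NL}}\to1,\qquad
 \frac{\MSPER}{\MSPE{NL}}\to1,\qquad
 \frac{\E[(\Yh{NL}-\Yh{O})^2]}{\MSPE{O}}\to0 .
\end{equation}
\end{theorem}

Indeed, \eqref{eq:oracle} bounds the left end of \eqref{eq:order} from below,
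and Propositions~\ref{prop:high} and~\ref{prop:low} bound the right end from
above; see Appendix~\ref{app:main}.

\citet[Theorem~2]{BA} dispense with \eqref{eq:radial} under the stronger
condition $\sum_\ell a_\ell(1+\ell)^{d+2\nu+1}<\infty$. The truncation
argument shows that this strengthening is unnecessary.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} remains true if \eqref{eq:radial} is omitted.
\end{theorem}

This statement contains both of their theorems. Its proof, in
Appendix~\ref{app:general}, changes only one step of the proof of
Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

The truncation shows why two different weights occur in the theorem. The
factor $\ell$ in $\DF$ counts the possible positions of a long step. The
larger weight $w_\nu(\ell)$ for $\nu\ge1$ is needed only to control sums made
entirely of short steps, and it is read off from their truncated second
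moment. The three smoothness regimes thus enter only through the size of one
elementary integral.

Radial monotonicity is used once, to pass from a tail probability to a
density. Theorem~\ref{thm:general} shows that it shortens the proof without
affecting the result. As in \citet{BA}, the mean and covariance are known and
the observations are free of noise. We obtain no rate of convergence in
\eqref{eq:main}.

\appendix
\section*{Organization of the appendices}

Appendices~\ref{app:exact}, \ref{app:high} and~\ref{app:low} prove the three
propositions in turn, and Appendix~\ref{app:main} completes the proof of
Theorem~\ref{thm:main}. Appendix~\ref{app:general} is needed only for
Theorem~\ref{thm:general}. The letter $C$ stands for a positive constant that
depends only on $d$, $\nu$ and $f$, and its value may vary.

\section{Exact MSPE formulas}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
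By Gaussian regression, the latent vector at $s_\star$ equals $M+U$, where
$M\sim N_q\{0,(1-v_n)I_q\}$ is $\mathcal H_n$-measurable and
$U\sim N_q(0,v_nI_q)$ is independent of $\mathcal H_n$. Let $U'$ be a copy of
$U$ independent of everything else. Given $\mathcal H_n$, the variables
$F(M+U)$ and $F(M+U')$ are independent, each with mean $\Yh{O}$. Hence, by
\eqref{eq:mehler},
\[
 \Var(\Yh{O})=\Cov\{F(M+U),F(M+U')\}=K_F(1-v_n).
\]
Subtracting this from $\Var\{Y(s_\star)\}=K_F(1)$ gives \eqref{eq:oracle}.
The identities \eqref{eq:spectral} are the spectral formula for the variance
of $W(s_\star)-\sum_i\omega_{n,i}W(s_i)$, with $W=Z_1$ and $W=Y-m_Y$.
\end{proof}

\section{Truncation and the high-frequency bound}\label{app:high}

For $y\ge1$ and $\ell\ge1$, put
\[
 g_y(x)=f(x)\mathbf 1_{\{\|x\|\le y\}},\qquad
 V(y)=y^{-2}\int\|x\|^2g_y(x)\dd x,\qquad
 A_\ell(y)=y^{2\nu}\min\{1,\ell V(y)\}^{\nu+1}.
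\]
We often write $g$ and $V$ for $g_y$ and $V(y)$.

\begin{lemma}\label{lem:short}
Under Assumption~\ref{ass:spectra},
\begin{equation}\label{eq:A}
 A_\ell(y)\le Cw_\nu(\ell),\qquad
 \lim_{y\to\infty}A_\ell(y)=0\quad\text{for each }\ell.
\end{equation}
If \eqref{eq:radial} also holds, then, with $k=\nu+1$,
\begin{equation}\label{eq:short}
 y^p\,g_y^{*\ell}(\lambda)\le CA_\ell(y)
 \qquad\text{whenever }\|\lambda\|=2ky.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the size of $A_\ell$.}
By \eqref{eq:envelope}, $V\le Cy^{-2}\int_0^y(1+t)^{1-2\nu}\dd t$. If
$\nu\ne1$, this gives $V\le Cy^{-2\beta}$ with $\beta=\min(\nu,1)$. Since
$\nu+1=\nu/\beta+\beta$ and $w_\nu(\ell)=\ell^{\nu/\beta}$,
\[
 A_\ell(y)\le y^{2\nu}(\ell V)^{\nu/\beta}\min\{1,\ell V\}^{\beta}
 \le Cw_\nu(\ell)\min\{1,\ell V\}^{\beta},
\]
which implies \eqref{eq:A}. If $\nu=1$, then
$V\le Cy^{-2}\log(1+y)\le Cy^{-3/2}$, so
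\[
 A_\ell(y)\le y^2\min\{\ell V,(\ell V)^2\}
 \le C\min\{\ell\log(1+y),\,\ell^2/y\}.
\]
Use the first entry for $y\le\ell$ and the second for $y>\ell$ to obtain
\eqref{eq:A}.

\emph{Step 2: exponential Chebyshev inequality.}
Let $\theta$ be a unit vector and $t>0$. The power series of $\cosh$ shows
that $\cosh(tz)\le1+(e^t-1)z^2$ for $|z|\le1$. As $g$ is even and has mass at
most one,
\[
 \int e^{t\theta\T x/y}g(x)\dd x
 =\int\cosh(t\theta\T x/y)\,g(x)\dd x\le1+(e^t-1)V .
\]
Choose $e^t=1+1/(\ell V)$. For every $k>0$ we obtain the Fuk--Nagaev bound
\begin{equation}\label{eq:FN}
 \int_{\theta\T x\ge ky}g^{*\ell}(x)\dd x
 \le e^{-kt}(1+1/\ell)^\ell\le e\min\{1,\ell V\}^k .
\end{equation}

\emph{Step 3: from the tail to the density.}
It is classical that convolution preserves \eqref{eq:radial}
\citep[see][]{Anderson}; here is the standard reflection proof. Let
$\varphi,\psi$ be bounded integrable functions with that property, and let
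$x\ne x'$ satisfy $\|x\|\le\|x'\|$. Let $\sigma$ be the reflection exchanging
$x$ and $x'$, and let $H$ be the closed half-space bounded by its mirror that
contains $x$, and hence $0$. Then
\[
 (\varphi*\psi)(x)-(\varphi*\psi)(x')
 =\int_H\{\varphi(x-z)-\varphi(x'-z)\}\{\psi(z)-\psi(\sigma z)\}\dd z\ge0,
\]
because $\|x-z\|\le\|x'-z\|$ and $\|z\|\le\|\sigma z\|$ on $H$.

Since $g$ inherits \eqref{eq:radial} from $f$, we have
$g^{*\ell}(x)\ge g^{*\ell}(\lambda)$ on the cap
$\{\|x\|\le2ky,\ \theta\T x\ge ky\}$. Its volume is a constant multiple of
$y^d$. Thus \eqref{eq:FN} with $k=\nu+1$ gives
$y^dg^{*\ell}(\lambda)\le C\min\{1,\ell V\}^{\nu+1}$, which is
\eqref{eq:short}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Take $k$ as in \eqref{eq:short}. For $\|\lambda\|\ge2k$, truncate at
$y=\|\lambda\|/(2k)$, so that $y^{-p}\le Cf(\lambda)$ by \eqref{eq:envelope}.
With zeroth convolution powers read as the unit mass at the origin,
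telescoping gives
\[
 f^{*\ell}-g^{*\ell}
 =\sum_{j=0}^{\ell-1}(f-g)*g^{*j}*f^{*(\ell-1-j)}
 \le\ell\,(f-g)*f^{*(\ell-1)}.
\]
Let $T_{\ell-1}$ be a random vector with law $f^{*(\ell-1)}$. By
\eqref{eq:short},
\begin{equation}\label{eq:key}
 \frac{f^{*\ell}(\lambda)}{f(\lambda)}
 \le\ell\,\E\left[\frac{(f-g_y)(\lambda-T_{\ell-1})}{f(\lambda)}\right]
 +CA_\ell(y).
\end{equation}
The ratio in brackets is at most $C$, since $f-g_y\le By^{-p}$. It tends to
one as $\|\lambda\|\to\infty$: for fixed $z$ we eventually have
$\|\lambda-z\|>\|\lambda\|/2\ge y$, and $f(\lambda-z)/f(\lambda)\to1$ by
Assumption~\ref{ass:spectra}. By bounded convergence and \eqref{eq:A}, the
right side of \eqref{eq:key} tends to $\ell$ and is at most $Cw_\nu(\ell)$.
Multiply by $a_\ell$, sum over $\ell$, and apply dominated convergence using
Assumption~\ref{ass:Hermite}.
\end{proof}

\section{The kriging residual at low frequencies}\label{app:low}

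\begin{proof}[Proof of Proposition~\ref{prop:low}]
The functions $u_n=r_n/\sqrt{v_n}$ are unit vectors in the complex Hilbert
space $L^2(f\dd\lambda)$. By the kriging equations, $r_n$ is orthogonal to
$e_{s_1},\ldots,e_{s_n}$, and hence to $r_m-r_n$ for $m\le n$. For fixed $m$,
therefore,
\[
 \langle u_n,u_m\rangle=\sqrt{v_n/v_m}\longrightarrow0 .
\]
So $\langle u_n,\varphi\rangle\to0$ for $\varphi$ in the closed span of the
$u_m$, and trivially for $\varphi$ orthogonal to it. Thus $u_n\to0$ weakly.

Take a smooth compactly supported function equal to one on $D$, and write it
as $s\mapsto\int e_s(\xi)\kappa(\xi)\dd\xi$, with $\kappa$ a Schwartz
function. Then $e_s(\lambda)=\int e_s(\xi)\kappa(\xi-\lambda)\dd\xi$ for
$s\in D$. By linearity,
\[
 u_n(\lambda)=\langle u_n,\varphi_\lambda\rangle,\qquad
 \varphi_\lambda(\xi)=\overline{\kappa(\xi-\lambda)}/f(\xi),
\]
and \eqref{eq:envelope} gives
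\[
 \langle\varphi_\lambda,\varphi_\lambda\rangle
 \le b^{-1}(1+\|\lambda\|)^p\int|\kappa(\xi)|^2(1+\|\xi\|)^p\dd\xi<\infty .
\]
Hence $u_n(\lambda)\to0$ for every $\lambda$, and the $u_n$ are uniformly
bounded on $\{\|\lambda\|\le R\}$. Bounded convergence finishes the proof.
\end{proof}

\section{Proofs of the theorems}

\subsection{Equivalence of the four MSPEs}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0<v_n\le1$ and some $a_\ell$ is positive, \eqref{eq:oracle} and
\eqref{eq:order} show that all four MSPEs are positive. Since $v_n\to0$,
Fatou's lemma applied to \eqref{eq:oracle} gives
\[
 \liminf_{n\to\infty}\frac{\MSPE{O}}{v_n}\ge\sum_{\ell\ge1}\ell a_\ell=\DF .
\]
Given $\varepsilon>0$, Proposition~\ref{prop:high} provides $R$ such that
$f_Y\le\{\DF+\varepsilon\}f$ outside the ball of radius $R$. By
\eqref{eq:fY}, \eqref{eq:spectral} and Proposition~\ref{prop:low},
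\[
 \MSPER\le\{\DF+\varepsilon\}v_n
 +\|f_Y\|_\infty\int_{\|\lambda\|\le R}|r_n|^2\dd\lambda
 =\{\DF+\varepsilon+o(1)\}v_n .
\]
Now \eqref{eq:order} gives \eqref{eq:main}, and \eqref{eq:ratios} follows from
\eqref{eq:main} and \eqref{eq:pythagoras}.
\end{proof}

\subsection{Spectral densities without radial monotonicity}\label{app:general}

We replace Step~3 of Lemma~\ref{lem:short} by splitting the convolution into
two halves, as in \citet[Section~3, Step~2]{CD}. This requires a supremum
bound, obtained by the Fourier method usual in local limit theorems.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition \eqref{eq:radial} was used only to prove \eqref{eq:short}, and the
proof of Proposition~\ref{prop:high} works for any fixed $k\ge1$ for which
that bound holds. We establish it with $k=(\nu+1)p/(2\nu)$.

\emph{Step 1: a supremum bound.} We claim that
\begin{equation}\label{eq:sup}
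 \|f^{*m}\|_\infty\le Cw_\nu(m)^{-d/(2\nu)},\qquad m\ge1 .
\end{equation}
The case $m=1$ is clear. Since $f\in L^2$, we have $\rho\in L^2$, and Fourier
inversion gives $\|f^{*m}\|_\infty\le\int|\rho(h)|^m\dd h$ for $m\ge2$. Fix
$\delta\in(0,1/2)$ such that $\rho(h)>0$ for $\|h\|\le\delta$. As $\rho$ is
the characteristic function of a density,
$\eta:=\sup_{\|h\|>\delta}|\rho(h)|<1$. The region $\|h\|>\delta$ therefore
contributes at most $C\eta^{m-2}$.

For $0<\|h\|\le\delta$, use $\rho^m\le e^{-m(1-\rho)}$ and the following
consequence of \eqref{eq:envelope}:
\[
 1-\rho(h)\ge\frac13\int_{\|x\|\le1/\|h\|}(h\T x)^2f(x)\dd x
 \ge\frac{\|h\|^2}{C}\int_1^{1/\|h\|}t^{1-2\nu}\dd t .
\]
If $\nu\ne1$, the right side is at least $\|h\|^{2\beta}/C$, where
$\beta=\min(\nu,1)$. This region then contributes at most
$Cm^{-d/(2\beta)}$, as required. If $\nu=1$, the right side is
$\|h\|^2\log(1/\|h\|)/C$. This is at least $\|h\|^2(\log m)/C$ when
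$\|h\|\le m^{-1/4}$, and at least $m^{-1/2}/C$ otherwise. The contribution is
then at most $C(m\log m)^{-d/2}+Ce^{-\sqrt m/C}$. This proves \eqref{eq:sup}.

\emph{Step 2: splitting the convolution.}
Let $\|\lambda\|=2ky$ and $\theta=\lambda/\|\lambda\|$. Since $g(\lambda)=0$,
we may assume $\ell\ge2$. Put $m=\lfloor\ell/2\rfloor$ and write
\[
 g^{*\ell}(\lambda)=\int g^{*m}(x)\,g^{*(\ell-m)}(\lambda-x)\dd x .
\]
Both factors are at most $\|f^{*m}\|_\infty$. At every $x$, either
$\theta\T x\ge ky$ or $\theta\T(\lambda-x)\ge ky$. On each of these two sets,
integrate the corresponding factor by \eqref{eq:FN}, with $m$ or $\ell-m$ in
place of $\ell$, and bound the other factor by \eqref{eq:sup}. Since
$w_\nu(\ell)\le Cw_\nu(m)$, we obtain
\[
 y^pg^{*\ell}(\lambda)
 \le Cw_\nu(\ell)^{-d/(2\nu)}y^p\min\{1,\ell V\}^k
 =C\left\{\frac{A_\ell(y)}{w_\nu(\ell)}\right\}^{d/(2\nu)}A_\ell(y).
\]
By \eqref{eq:A}, the right side is at most $CA_\ell(y)$. This is
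\eqref{eq:short}.
\end{proof}

\begin{thebibliography}{10}\small

\bibitem[Anderson(1955)]{Anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities.
\emph{Proceedings of the American Mathematical Society} 6, 170--176.

\bibitem[Berger(2019)]{Berger}
Berger, Q. (2019). Strong renewal theorems and local large deviations for
multivariate random walks and renewals.
\emph{Electronic Journal of Probability} 24. arXiv:1807.03575.

\bibitem[Bevilacqua and Araya(2026)]{BA}
Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain
asymptotic optimality. arXiv:2610.24115.

\bibitem[Bloznelis(2018)]{Bloznelis}
Bloznelis, M. (2018). Local probabilities of randomly stopped sums of power
law lattice random variables. arXiv:1801.01035.

\bibitem[Caravenna and Doney(2019)]{CD}
Caravenna, F. and Doney, R. (2019). Local large deviations and the strong
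renewal theorem. \emph{Electronic Journal of Probability} 24.
arXiv:1612.07635.

\bibitem[Denisov et~al.(2010)]{DFK}
Denisov, D., Foss, S. and Korshunov, D. (2010). Asymptotics of randomly
stopped sums in the presence of heavy tails. \emph{Bernoulli} 16, 971--994.

\bibitem[Fuk and Nagaev(1971)]{FN}
Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums of
independent random variables.
\emph{Theory of Probability and its Applications} 16, 643--660.

\bibitem[Hirano and Yajima(2013)]{HY}
Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large
spatial data sets in transformed random fields.
\emph{Annals of the Institute of Statistical Mathematics} 65, 913--939.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Stein(1993)]{Stein}
Stein, M.~L. (1993). A simple condition for asymptotic optimality of linear
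predictions of random fields. \emph{Statistics \& Probability Letters} 17,
399--404.

\end{thebibliography}
\end{document}
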